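# Maintaining Aggregation Trees in Failing Sensor Networks: Almost-Linear Lifetime Cost under Oblivious Failures

Claude

*Autonomous unpublished manuscript*

**Abstract**

A spanning tree lets an $n$-node sensor network compute an exact aggregate with $O(n)$ transmissions. The usual objection to trees is the cost of repair. The known general bounds are $O(n)$ messages per failure, which is quadratic over the life of even a sparse network. We show that when failures are permanent, all repairs together cost little more than building one tree. Our algorithm, *Hierarchical Random Grouping (HRG)*, maintains a rooted spanning tree of every component of an arbitrary network under any number of link and node failures. With high probability it uses $n\cdot 2^{O(\log^{2/3}n)}=n^{1+o(1)}$ transmissions of $O(\log n)$ bits in total. Every node knows its root, each tree has depth within a factor $n^{o(1)}$ of the current diameter, and the network is silent while nothing fails.

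We assume synchronous reliable local broadcast, detection of a failed link by its endpoints, and a failure sequence that is independent of the algorithm's coins. Failures fall between repair periods of $n^{1+o(1)}$ slots. With a shared random offset, this last assumption can be dropped at the price of slower recovery.

As a consequence, all nodes can track the average of fixed readings in $[0,1]$ over their surviving component, to within $\varepsilon\in[1/n,1/10]$, with $n^{1+o(1)}/\varepsilon$ transmissions in total. Both bounds are optimal up to the factor $n^{o(1)}$. A deterministic algorithm that keeps every node informed of its root needs $\Omega(n^2)$ transmissions.

**Index Terms**

Sensor networks, Aggregates, Spanning trees, Leader election, Fault tolerance, Randomized algorithms, Message complexity.

## I. INTRODUCTION

There are two standard ways to compute an aggregate in a sensor network. Tree-based methods [1] are exact and use a constant number of transmissions per node. Gossip methods [2], [3] keep no global structure and converge by repeated local averaging. The Distributed Random Grouping (DRG) algorithm of Chen, Pandurangan and Xu [4] belongs to the second family. It exploits wireless broadcast by letting random leaders average over their neighborhoods.

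Local averaging is expensive on poorly connected networks. On a grid, the bound of [4] for a single average is already quadratic in the number $n$ of nodes. The reason given there for paying this price is that a tree must be rebuilt when the topology changes, so its overhead grows with the number of changes. The best general repair algorithms [5], [6] agree with this picture, as they use $O(n)$ messages per change. A sparse network can suffer $\Theta(n)$ failures, so the resulting lifetime bound is quadratic too.

This paper asks whether the overhead really has to grow with the number of failures. We consider permanent failures, as in the link-failure analysis of [4]: batteries run out, devices are destroyed and links are blocked. We take the failure sequence to be oblivious, meaning that it does not depend on the algorithm's coins. We also assume a synchronous network in which failures are detected locally and occur between repair periods.

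Under these assumptions the answer is no. HRG keeps a spanning tree and an elected root in every component with $n^{1+o(1)}$ transmissions over the whole life of the network. The bound does not depend on the number of failures, the number of links, the diameter or the spectrum. Any node may fail, including a root, and the network may break into any number of pieces. To our knowledge, no $o(n^2)$ lifetime bound was known for general graphs, even of bounded degree.

HRG also has two properties valued in [4]. All nodes can hold the aggregate, which is kept accurate as parts of the network are lost. In addition, nodes stop by a local rule, since they transmit only when they have a change to report or a message to forward.

## II. RELATED WORK AND COMPARISON

Awerbuch, Cidon and Kutten [5] maintain a spanning tree with $O(n)$ amortized messages per topology change. King, Kutten and Thorup [6] repair one with $O(n)$ expected messages per change and little memory, assuming that changes are well separated in time. Both algorithms are asynchronous and also handle new links, so their setting is more general than ours. For $f$ permanent failures they give $O(nf)$ repair messages. HRG gives $n^{1+o(1)}$ transmissions for every $f$. If each neighbor must be addressed separately, it gives $(n+m)n^{o(1)}$ messages on a network that starts with $m$ links.

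Link reversal [7] keeps routes loop-free by means of node heights, but needs quadratic work in the worst case [8]. The Even–Shiloach algorithm [9] maintains a breadth-first tree under deletions, and its distance labels can change $\Theta(n^2)$ times in total. Henzinger, Krinninger and Nanongkai [10] maintain approximate breadth-first trees in a distributed model with alternating failure and recovery stages. We use the same alternation, but they minimize rounds and we minimize transmissions.

Duplicate-insensitive sketches [11], [12] make a single approximate query robust, and LiMoSense [13] tracks an average by continued gossip. The size of a changing network can be estimated cheaply when changes wait for the algorithm's permission [14], [15]. Our failures do not ask for permission.

Technically, the closest work is the sequential decremental shortest-path algorithm of Henzinger, Krinninger and Nanongkai [16]. It alternates between maintaining balls of bounded radius and using them as shortcuts, and we borrow this plan. A sequential algorithm follows a shortcut at unit cost. A network pays for every hop of it, must make both ends aware of its loss, and must finally produce a tree of physical links.

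Several of our tools are known. Our classes are the random priorities of Thorup and Zwick [17], and our groups form a neighborhood cover in the sense of Awerbuch and Peleg [18]. Nested landmarks go back to Tsuchiya [19], and the use of random samples to hit long paths to Ullman and Yannakakis [20]. The bound on the number of minima of nested random sets is used as in Cohen [21], and heights are used as in [7].

Our contribution has two parts. The first is a hierarchy whose virtual links have almost-linear total length and whose distances never decrease. The second is a rule that converts this hierarchy into a physical tree with few changes.

## III. OVERVIEW

The network is an undirected graph on a set $V$ of $n$ nodes. Nodes have distinct $O(\log n)$-bit identifiers, know $n$ and their own links, and share a clock that counts *slots*. In one slot a node may make one *transmission* of $O(\log n)$ bits, which all its current neighbors receive. Local storage and computation are not restricted.

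Slots are grouped into *frames* of $P$ slots. The topology during frame $t$ is $G^t$, where
$$G^0\supseteq G^1\supseteq G^2\supseteq\cdots$$
are graphs on $V$. Any number of links may fail between two frames, and the endpoints of a failed link are told. A crashed node is treated as a node all of whose links have failed. The sequence is fixed before any coin is tossed. It may be infinite, but it contains at most $n^2$ distinct graphs.

Logarithms are binary and $n$ is sufficiently large. "With high probability" means with probability at least $1-n^{-c}$, for any chosen constant $c$. We write $\Gamma$ for any factor of the form $2^{O(\log^{2/3}n)}$.

The main idea is as follows. A breadth-first tree of small depth $R$ is cheap to maintain, because each distance label rises at most $R$ times. HRG covers the network by overlapping groups of radius at most $R$. It samples a fraction $1/K$ of the nodes and joins the sampled nodes through the group leaders. This gives a smaller virtual network, on which the construction is repeated.

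Level $i$ has about $n/K^i$ sampled nodes, and its links are routes of at most $R^i$ hops. With $k$ levels, we arrange that both $R$ and $(R/K)^k$ are $n^{o(1)}$. We can then afford any fixed power of $R$ in messages per sampled node on each level. However, only a factor $O(R)$ may be passed from one level to the next. Much of the design serves to meet this constraint.

Section IV describes the algorithms. Section V proves the upper and lower bounds. Section VI discusses the assumptions, and Section VII concludes.

## IV. ALGORITHMS

### A. The hierarchy of groups

For a sufficiently large constant $c_0$, put
$$k=\lceil \log^{1/3}n\rceil,\qquad K=2^{\lceil (\log n)/k\rceil},\qquad b=\lceil c_0K\log n\rceil,\qquad r=2b,\qquad R=3^kr.$$
Then $n\le K^k\le 2^kn$ and $R\le\Gamma$.

At the start, every node $v$ independently draws:

- a *rank* and a *tie-breaker*, both uniform in $[0,1)$;
- for each level $0\le i\le k$, a *class* $c_i(v)\in\{0,\dots,k\}$ with $\Pr[c_i(v)\ge j]=K^{-j}$.

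Let $V_i$ be the set of nodes of rank below $K^{-i}$ for $0\le i\le k$, and let $V_{k+1}=\emptyset$. The *root* of a component is its node of smallest rank. With high probability the leading $O(\log n)$ bits decide all comparisons, so only these bits are drawn.

***Definition 1:*** In each frame, let $N_0$ be the current physical graph. Given a graph $N_i$ whose vertices include $V_i$, with distance $d_i$, define the following.

- The *radius* of $s\in V_i$ is $R_i(s)=3^{c_i(s)}r$. Its *ball* is the set of vertices of $N_i$ within distance $R_i(s)$ of $s$.
- The node $s$ is a *leader* if no node of $V_i$ with a larger level-$i$ class is within distance $2R_i(s)$ of it. The ball of a leader is its *group*.
- The graph $N_{i+1}$ is bipartite. One side is $V_{i+1}$. The other has one new vertex $\hat s$, called a *relay*, for each leader $s$ whose group meets $V_{i+1}$. The relay $\hat s$ is linked to every node of $V_{i+1}$ in that group.

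A *vertex* is a node or a relay. Each vertex is simulated by a physical node, its *host*. A node is its own host, and the host of $\hat s$ is $s$. The graph $N_{k+1}$ is empty.

### B. Searches and maps

A *search* in $N_i$ has a fixed source set $S\subseteq V_i$ and a fixed depth $A\le 2R$. Once started, it continues in all later frames. It *reaches* the vertices within distance $A$ of $S$. For a reached vertex at distance $a\ge1$, a neighbor at distance $a-1$ is *eligible*. The *search parent* is the eligible neighbor whose host has the smallest tie-breaker. Each level runs the searches in Table I.

**TABLE I. The searches of level $i$**

| Search | Sources | Depth | Starts |
|---|---|---|---|
| Class $j$, for $1\le j\le k$ | nodes of $V_i$ of class at least $j$ | $2R$ | in frame 0 |
| Sample | $V_{i+1}$ | $r$ | in frame 0 |
| Group of $s$ | $\{s\}$ | $R_i(s)$ | when $s$ becomes a leader |
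| Root $w\in V_i$ | $\{w\}$ | $r$ | when $w$ becomes a root |

For each search, a vertex keeps flags numbered $0,\dots,A$, initially off, and copies of its neighbors' flags. Flag 0 is on at the sources. Flag $a$ is on if flag $a-1$ is on at the vertex or at a neighbor.

A search is updated in steps $a=0,\dots,A$. In step $a$, each vertex recomputes flag $a$ and tells its neighbors only if the flag has changed. Over a link that is new in this frame, it sends its tie-breaker and each flag that is on. At level 0, one broadcast serves all neighbors. Finally, a vertex whose search parent has changed, appeared or disappeared tells the new parent and, if still adjacent, the old one. Data associated with a vanished link is discarded. Thus every vertex knows its children in each search.

Each leader $s$ keeps a *map* of the tree of its group search. A member whose distance or search parent is new or has changed reports its name and parent to $s$, together with its rank if it is a node. A member that has lost a child reports the loss. Reports travel up the updated tree. The leader first deletes the lost child–parent pairs and then enters the reported parents. It then discards every vertex whose parent chain no longer leads to $s$.

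The link between $x$ and $\hat s$ in $N_{i+1}$ is *carried* by the tree path between $x$ and $s$, which has at most $R$ links of $N_i$. Messages to $s$ follow search parents. Messages from $s$ carry their route, read from the map. Each link of $N_i$ is in turn crossed in the same way, down to level 0.

### C. Heights and pointers

Working down from level $k$, HRG gives every vertex $v$ of $N_i$ an integer *height* $h_i(v)\in[0,H_i)$, where
$$H_{k+1}=0,\qquad H_i=(R+1)(H_{i+1}+2).$$
Every vertex other than a root also gets a *pointer* to a neighbor. Both are chosen from *offers*. An offer is a pair $(g,e)$ with $0\le e\le R$, together with a next hop if $e>0$. There are three kinds.

- **Root offer.** A vertex at distance $e\le r$ from its root is offered $(0,e)$. The next hop is its parent in the root search.
- **Path offer.** Let $z$ be a vertex of $N_{i+1}$ that points to $z'$. Let $\pi(z)$ be the path that carries this link, directed from the host of $z$ to the host of $z'$. The vertex of $\pi(z)$ that is $e$ links from its end is offered $(h_{i+1}(z)+1,\,e)$. The next hop is its successor on $\pi(z)$.
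- **Sample offer.** A vertex at distance $e\le r$ from $V_{i+1}$ is offered $(H_{i+1}+1,\,e)$. The next hop is its parent in the sample search.

A vertex accepts its lexicographically smallest offer, breaking ties by the name of the next hop. It sets $h_i(v)=(R+1)g+e$ and points to the next hop. The pointers of level 0 are the output.

A leader $s$ knows every pointer that uses a link of $\hat s$, and the height of its owner (Step 3.3 of Fig. 1). From its map it computes, for each member, the best path offer arising from these pointers. It sends this offer, or withdraws it, only when it differs from that of the previous frame. A vertex that leaves a group drops the offer of that group.

> **Alg: HRG (one frame)**
>
> **1.** For $i=0,1,\dots,k$:
>
> 1.1 Update the class and sample searches in $N_i$. Each node of $V_i$ decides whether it is a leader.
>
> 1.2 Update the group searches in $N_i$.
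>
> 1.3 Members send their reports, and leaders update their maps.
>
> **2.** Elect roots:
>
> 2.1 Each level-$i$ leader whose group misses $V_{i+1}$ notifies the node of smallest rank in its group, unless it has notified that node before.
>
> 2.2 A node notified for the first time floods its identifier through its physical component.
>
> **3.** For $i=k,k-1,\dots,0$:
>
> 3.1 Update the root searches in $N_i$.
>
> 3.2 Leaders send the path offers that have changed.
>
> 3.3 Each vertex accepts its best offer. If its height or pointer has changed, it tells the new target of its pointer and, if still adjacent, the old one.

**Fig. 1.** The HRG algorithm.

### D. Tracking the average

*HRG Ave* runs $q=\lceil c_0\varepsilon^{-1}\log n\rceil$ independent copies of HRG, one after another in every frame. If some copy floods a new root in a component, all nodes of that component notice. They then *refresh*: they compute the exact count and sum by a convergecast on the tree of the first copy, and broadcast the result down that tree. Otherwise they keep their previous result.

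## V. ANALYSIS

Our main result bounds the cost of HRG over the entire life of the network.

***Theorem 2:*** In the model of Section III, with frames of $P=n\Gamma$ slots, fix any initial graph and any oblivious sequence of permanent failures. With high probability all of the following hold.

1. At the end of every frame, the pointers form a spanning tree of each component, rooted at its node of smallest rank. Every node knows its parent, its children and its root.
2. The tree of a component of current diameter $D$ has depth at most $\Gamma D$.
3. The total number of transmissions, over all frames, is at most $n\Gamma=n\cdot2^{O(\log^{2/3}n)}$.
4. Nothing is transmitted in a frame $t\ge1$ with $G^t=G^{t-1}$.

### A. Proof of Theorem 2

New leaders create new virtual links. We first show that these links never shorten a distance.

***Lemma 3:*** For each level $i$:

(a) every vertex and every link of $N_i$ is present during a single interval of frames;

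(b) the distance between two vertices of $N_i$ does not decrease while both are present;

(c) a leader remains a leader, and in every frame each ball is contained in a group.

*Proof:* Statements (a) and (b) hold for $i=0$. Suppose they hold at level $i$. By (b), leaders remain leaders. If $s$ is not a leader, some $s'$ of larger class is within distance $2R_i(s)$ of it. Since $R_i(s')\ge3R_i(s)$, the ball of $s'$ contains the ball of $s$. Repeating this at most $k$ times leads to a leader. This proves (c).

By (b), the set of nodes of $V_{i+1}$ in a given ball only shrinks. Together with (c), this gives (a) at level $i+1$.

Also by (c), two nodes of $V_{i+1}$ have a common neighbor in $N_{i+1}$ exactly when some level-$i$ ball, of a leader or not, contains both. This relation can be lost but never gained. Hence $d_{i+1}$ does not decrease between nodes. For a relay $z$ and a vertex $v\ne z$,
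$$d_{i+1}(z,v)=1+\min_{x\text{ adjacent to }z}d_{i+1}(x,v),$$
and the neighborhood of $z$ only shrinks. Applying this first when $v$ is a node, and then when $v$ is a relay, gives (b) at level $i+1$. ∎

For every two connected vertices of $N_i$, fix a *canonical* shortest path by a rule that depends only on $N_i$ and the identifiers.

***Lemma 4:*** With high probability the following hold for all levels $0\le i\le k$ and all frames.

(a) $|V_i|<bK^{k-i}$.

(b) Any $r$ consecutive vertices of a canonical path of $N_i$ include a node of $V_{i+1}$.

(c) Over all frames, a vertex of $N_i$ belongs to the groups of at most $(k+1)b$ level-$i$ leaders.

(d) Over all frames, a node has at most $b$ different roots.

(e) In a search of level 0, a node has at most $b$ different search parents for each value of its distance.

*Proof:* We exclude polynomially many events, each of probability at most $(n+1)n^{-c_0}$. The degree of the polynomial does not depend on $c_0$. The count is polynomial because $N_i$ has at most $2n$ vertices and takes at most $n^2$ different values.

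(a) The size $|V_i|$ is binomial with mean at most $K^{k-i}$. Use the Chernoff bound $\Pr[X\ge x]\le2^{-x}$, valid for $x\ge6E[X]$.

For (b) and (c), condition on $V_0,\dots,V_i$ and on the classes of the levels below $i$. This determines $N_i$ in every frame. The level-$i$ classes keep their distribution. If $i<k$, each node of $V_i$ lies in $V_{i+1}$ independently with probability $1/K$.

(b) No two relays are adjacent, so $r$ consecutive vertices include at least $b$ nodes of $V_i$. For $i<k$, they all miss $V_{i+1}$ with probability at most $(1-1/K)^b\le n^{-c_0}$. For $i=k$, part (a) shows that no path has $r$ vertices.

(c) For a vertex $v$, a class $j<k$ and a frame $t$, let $X$ be the set of nodes of $V_i$ within distance $3^jr$ of $v$. Each node of class at least $j$ has a larger class with probability $1/K$, independently. So the probability that $X$ has at least $b$ nodes of class $j$ and none of a larger class is at most $(1-1/K)^b$. Exclude all these events.

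Now let $t$ be the first frame in which $v$ is in the group of a class-$j$ leader $s$. All of $X$ is then within distance $2R_i(s)$ of $s$, so $X$ has no node of larger class. It therefore has fewer than $b$ nodes of class $j$. By Lemma 3(b), every class-$j$ leader whose group contains $v$ in frame $t$ or later belongs to $X$. Finally, the number of nodes of class $k$ has mean at most 1, so it is below $b$ by the Chernoff bound.

For (d) and (e), consider a fixed decreasing sequence of sets of at most $n$ elements with independent uniform labels. Order the elements so that each set is a prefix. The minimizer of each set is then a left-to-right minimum. The $j$th element is such a minimum with probability $1/j$, and these events are independent. Their number $Z$ satisfies
$$E[2^Z]\le\prod_{j\le n}(1+1/j)=n+1,$$
so $\Pr[Z\ge b]\le(n+1)2^{-b}$.

(d) Apply this to the successive components of a node, labeled by ranks.

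(e) Condition on ranks and classes. While a node has distance $a$, all its neighbors have distance at least $a-1$, and their distances do not decrease. Its set of eligible neighbors therefore only shrinks. Apply the bound to these sets, labeled by tie-breakers. ∎

From now on we assume the conclusions of Lemma 4. The rest of the proof is deterministic.

***Lemma 5:*** In every frame, nodes $x,y\in V_{i+1}$ that are connected in $N_i$ satisfy
$$d_{i+1}(x,y)\le2\lceil d_i(x,y)/r\rceil. \tag{1}$$
Two vertices of $N_i$ are connected exactly when their hosts are physically connected. Every vertex of $N_i$ is within distance $r$ of its root or of $V_{i+1}$.

*Proof:* Move along the canonical path from $x$ to $y$. If $y$ is at most $2r$ positions ahead, jump to $y$. Otherwise jump to a node of $V_{i+1}$ between $r+1$ and $2r$ positions ahead, which exists by Lemma 4(b). There are at most $\lceil d_i(x,y)/r\rceil$ jumps.

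The two ends of a jump lie in a common ball. For a jump of length at most $r$, take the ball of either end. For a longer jump, take the ball of the vertex $r$ positions ahead, which is a node because $r$ is even. By Lemma 3(c), the two ends share a relay in $N_{i+1}$. This proves (1).

Every virtual link is carried by a physical route, and every relay has a neighbor. The second claim now follows from (1) by induction on $i$.

If a component meets $V_i$, its root is in $V_i$. If a vertex is farther than $r$ from its root, apply Lemma 4(b) to the start of its canonical path to the root. ∎

For the moment, let every step of Fig. 1 run until all its messages are delivered. We fix the length of a step at the end of the proof.

***Lemma 6:*** In every frame, all searches and maps are computed correctly. After Step 2, every node knows its root.

*Proof:* Use induction on frames, and within a frame on levels. Suppose that both ends of every link of $N_i$ know whether it is present, and that they can communicate over it if it is. The model guarantees this for $i=0$.

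By induction on $a$, flag $a$ of a search is on exactly at the vertices within distance $a$ of its sources. So distances, search parents and children are correct. The class searches tell each node whether it is a leader.

Consider the map of a leader $s$. A current member other than $s$ has the correct parent in the map: either it has reported that parent, or the parent is unchanged and has not reported its loss. So all current members are kept.

Suppose $v$ has just left the group, and follow its old tree path toward $s$. The vertices before the first current member have all left, so they have reported no new parent. That first member has lost a child and has reported the loss. Hence $v$ is discarded, and the map is correct.

A node of $V_{i+1}$ knows its groups from its flags, and a leader knows its members and their ranks from its map. This gives the induction hypothesis for $N_{i+1}$.

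For Step 2, suppose that the group of a level-$i$ leader $s$ misses $V_{i+1}$. By Lemma 4(b), no vertex connected to $s$ is farther than $r$ from it. By Lemma 5, the group then contains all nodes of $V_i$ in the physical component. So only roots are notified.

Conversely, let $w$ be a root, and let $i$ be the largest level with $w\in V_i$. The component of $w$ misses $V_{i+1}$, and $w$ lies in a level-$i$ group by Lemma 3(c). So $w$ is notified in the frame in which it becomes a root.

Components only shrink, so a root remains a root. If the root of some node changes to $w$, then $w$ was not a root before, and it floods in that frame. Thus all nodes know their roots. The root searches start on time, and are correct by the argument for flags above. ∎

***Lemma 7:*** In every frame and on every level, each vertex other than a root points to a neighbor of smaller height. The resulting level-0 tree of a component of diameter $D$ has depth at most $\Gamma D$.

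*Proof:* Use downward induction on $i$. By Lemma 5 every vertex has an offer, and a root accepts $(0,0)$. We claim that the best offer of any other vertex $v$ has $e>0$. There are three cases.

- A root offer with $e=0$ is made only to a root.
- If $v$ has a sample offer with $e=0$, then $v\in V_{i+1}$. It has a pointer in $N_{i+1}$, so it is the first vertex of $\pi(v)$. The resulting path offer has $g\le H_{i+1}$ and is better.
- If $v$ has a path offer with $e=0$ from $z$, then $v$ hosts the target $z'$ of the pointer of $z$. Since $v$ is not a root, neither is $z'$. So $v$ is the first vertex of $\pi(z')$. The offer from $z'$ is better, because $h_{i+1}(z')<h_{i+1}(z)$.

The next hop of an offer $(g,e)$ with $e>0$ is itself offered $(g,e-1)$. So the target of each pointer has a smaller height. At level 0, the pointers therefore form a spanning tree of each component.

Fix a component with $D\ge1$. Let $A_i$ be the number of distinct heights among its vertices in $N_i$, with $A_i=0$ if it has none. The depth of its tree is less than $A_0$. The form of the offers gives
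$$A_i\le(R+1)(A_{i+1}+2).$$

If the component meets $V_i$, let $D_i$ be the largest distance in $N_i$ from its root to one of its nodes. By (1), $D_{i+1}\le D_i/b+2$, and hence $D_i\le D/b^i+4$.

Take $j=\lfloor\log_bD\rfloor$, which is at most $k$. Every level-$j$ vertex of the component, including the relays, is within distance $b+5\le r$ of the root. All of them accept root offers, so $A_j\le r+1$. Therefore
$$A_0\le(r+1)(3R+3)^j\le(r+1)\,D\left(\frac{3R+3}{b}\right)^k\le(r+1)(7\cdot3^k)^kD\le\Gamma D. \qquad ∎$$

We turn to the cost. A *level-$i$ message* is one crossing of a link of $N_i$ by information that originates at level $i$. A broadcast at level 0 counts once. We count three kinds of changes between consecutive frames, summed over the whole execution:

- $y_i$ counts changes in the distance or search parent of a vertex in a level-$i$ search;
- $o_i$ counts changes in the best path offer of a level-$i$ leader to a vertex;
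- $u_i$ counts changes in the height or pointer of a vertex of $N_i$.

Becoming defined, including in frame 0, and becoming undefined both count as changes. Every exponent written $O(1)$ below is an absolute constant.

***Lemma 8:*** We have $y_i\le R^{O(1)}|V_i|$. The searches, reports and notifications of level $i$ use $R^{O(1)}|V_i|$ level-$i$ messages. The floods use at most $bn$ transmissions.

*Proof:* By Lemma 4(c) and (d), a vertex is ever reached by at most $k+1+(k+1)b+b\le R$ searches. Each has at most $2R+1$ flags. By Lemma 3, the frames in which a given flag is on form an interval. So do the frames in which a vertex has a given distance.

At level 0, each flag causes at most two broadcasts. By Lemma 4(e), a node has at most $b$ search parents for each distance. It never returns to an earlier one at that distance, since its eligible set shrinks. This gives $R^{O(1)}$ changes and search messages per node.

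For $i\ge1$, Lemma 4(c) at level $i-1$ shows that $N_i$ has at most $R|V_i|$ links over all frames. Hence it has at most $(R+1)|V_i|$ vertices over all frames. Each flag is sent at most twice over each link. While a vertex has a fixed distance, each of its neighbors is eligible during one interval. Its search parent therefore changes at most twice per link during this time. Summing over searches, distances and links gives $R^{O(1)}|V_i|$ changes and search messages.

Each change in a group search causes at most two reports. Each leader sends at most $b$ notifications, by Lemma 4(d). A report or notification crosses at most $R$ links. Finally, a node forwards one flood for each of its roots. ∎

The next lemma provides the factor $O(R)$ per level that was required in Section III. Although a vertex belongs to many groups, its pointer is carried by only one path.

***Lemma 9:*** For $0\le i\le k$, with $u_{k+1}=0$,
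$$o_i\le(2R+2)\,u_{i+1}+(4R+4)\,y_i,\qquad u_i\le o_i+y_i. \tag{2}$$

*Proof:* A height or pointer changes only when some offer changes, and root and sample offers are determined by searches. This gives the second inequality.

For the first, compare two consecutive frames. If the best offer of a leader $s$ to a vertex $w$ has changed, then the offer that some vertex $z$ of $N_{i+1}$ makes to $w$ through the group of $s$ has changed. There are three cases.

*Case 1: the height or pointer of $z$ has changed.* Then $w$ lies on the old or the new path $\pi(z)$. Each of these paths belongs to one group and has at most $R+1$ vertices. So each change counted by $u_{i+1}$ accounts for at most $2R+2$ pairs $(s,w)$.

*Case 2: $z=\hat s$, with unchanged height and pointer.* Then $\pi(z)$ has changed, so the group search of $s$ has a change in this frame. Charge the at most $2R+2$ vertices of the old and new paths to one such change. A group has only one relay, so each change is charged at most once in this way.

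*Case 3: $z$ is a node that points to $\hat s$ in both frames, with unchanged height.* Now $\pi(z)$ is the tree path from $z$ up to $s$. The offer to a vertex on this path is determined by the distance and search parent of that vertex. If $w$ is on both the old and the new path, then $w$ itself has a change in the group search. Otherwise, let $v$ be the last vertex of the common initial segment of the two paths. The search parent of $v$ has changed, and $w$ is an ancestor of $v$ in the old or the new tree.

In either situation, $w$ lies on the old or new tree path from a changed vertex to $s$. So each change in the group search accounts for at most $2R+2$ vertices $w$ in Case 3, however many nodes $z$ are affected.

Adding the three cases proves (2). ∎

*The proof of Theorem 2:* Lemmas 6 and 7 give parts 1 and 2, and Step 3.3 tells each node its children. All leaders, flags, maps, offers and pointers are functions of the current graph and the initial coins. Messages are sent only when one of these changes. This gives part 4.

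For part 3, Lemma 4(a) gives $|V_j|\le b(2R+2)^{k-j}$. Substituting Lemma 8 into (2) and unrolling from $u_{k+1}=0$,
$$u_i+o_i\le R^{O(1)}\sum_{j=i}^k(2R+2)^{j-i}|V_j|\le R^{O(1)}(2R+2)^{k-i}.$$
A changed offer crosses at most $R$ links, and a changed height or pointer causes at most two messages. With Lemma 8, the total number of level-$i$ messages is at most $R^{O(1)}(2R+2)^{k-i}$.

A level-$i$ message travels at most $R^i$ physical hops. At any moment it carries at most one route per level, so it has $O(kR)$ fields. Each field has $O(\log n)$ bits. For heights this holds because $H_0\le(3R+3)^{k+1}=n^{1+o(1)}$. The total number of transmissions is therefore at most
$$bn+\sum_{i=0}^kO(kR)\,R^i\,R^{O(1)}(2R+2)^{k-i}\le M,\qquad\text{where } M=R^{O(1)}(2R+2)^k.$$
Since $(2R+2)/K=O(3^k\log n)$ and $K^k\le2^kn$,
$$M\le n\,R^{O(1)}\,2^{O(k^2+k\log\log n)}=n\cdot2^{O(\log^{2/3}n)}.$$

It remains to fix the schedule. Searches that appear in the same line of Fig. 1 run in parallel, so a frame consists of $O(kR)$ communication steps. Within a step, each node transmits its queued data at the rate of one transmission per slot. Some node transmits in every slot until the step is finished, so $M$ slots suffice for any step. Giving each step exactly $M$ slots reproduces the execution analyzed above, with $P=O(kRM)\le n\Gamma$. ∎

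### B. Discussion of Theorem 2

*Exact queries.* Between failures, a component $C$ can compute the exact sum, count, average, maximum or minimum of its current $O(\log n)$-bit readings. One convergecast and one broadcast on its tree take $O(|C|)$ transmissions and $O(\Gamma D)$ slots.

*A prescribed sink.* If one node is designated as the sink, give it rank 0. It is then the root of its component. This adds at most one node to each $V_i$ and at most one root for each node, and it only helps Lemma 4(b). The theorem is unchanged.

*Point-to-point links.* Only the tie-breakers and flags of level 0 and the floods are addressed to all physical neighbors. Each node makes $R^{O(1)}$ such transmissions. So if $G^0$ has $m$ links and broadcast is unavailable, HRG uses at most $(n+m)\Gamma$ messages in total.

### C. The cost of HRG Ave

***Theorem 10:*** Let $1/n\le\varepsilon\le1/2$, and let each node have a fixed $O(\log n)$-bit reading in $[0,1]$. In the model of Section III, with frames of $n\Gamma/\varepsilon$ slots, the following holds with high probability for any oblivious sequence of permanent failures. HRG Ave uses at most $n\Gamma/\varepsilon$ transmissions in total. At the end of every frame, each node with component $C$ holds the exact count and sum of a set $C'\supseteq C$ with $|C|\ge(1-\varepsilon)|C'|$. In particular, it knows the average over $C$ to within $\varepsilon$.

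*Proof:* With high probability, Theorem 2 and Lemma 4 hold for all $q$ copies. A node takes part in at most $qb$ refreshes, each costing it $O(1)$ transmissions. The total is $q(n\Gamma+O(bn))$, which has the stated form.

Let $C'$ be the component of a node at its last refresh, and let $C$ be its current component. None of its $q$ roots has changed since that refresh. So in every copy, the node of smallest rank in $C'$ lies in $C$. These $q$ nodes are independent and uniform in $C'$. For a fixed pair with $|C|<(1-\varepsilon)|C'|$, the event has probability at most $(1-\varepsilon)^q\le n^{-c_0}$. The failure sequence determines at most $n^5$ such pairs, so a union bound excludes all of them.

Finally, the averages over $C$ and $C'$ differ by at most $|C'\setminus C|/|C'|\le\varepsilon$. ∎

### D. Lower bounds

***Theorem 11:*** The following hold in the model of Section III, for large even $n$ and any frame length.

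(a) Suppose that, on every failure sequence and at the end of each frame, with probability at least $3/4$ the nodes of every component agree on the identifier of a root in that component. Then the algorithm needs $\Omega(n)$ expected transmissions on some sequence.

(b) A deterministic algorithm for the task in (a) needs $\Omega(n^2)$ transmissions on some sequence of bounded-degree graphs.

(c) Let $1/n\le\varepsilon\le1/10$. Suppose that, on every failure sequence and at the end of each frame, each node knows the average over its component to within $\varepsilon$ with probability at least $3/4$. Then the algorithm needs $\Omega(n/\varepsilon)$ expected transmissions on some sequence.

*Proof:* Each part compares two runs of one frame, with the same past and the same coins. A failure occurs in one run and not in the other.

(a) Take a path, and let the failure be that of its middle link. With probability at least $1/2$ both runs are correct. All nodes of one half then name different roots in the two runs. Each of them, except the endpoint of the failed link, must hear a transmission in at least one run. A transmission is heard by at most two nodes. So one of the two sequences has expected cost $\Omega(n)$.

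(b) There are constants $d$ and $\alpha>0$ and graphs of maximum degree $d$ in which every set $S$ of at most $n/2$ nodes has at least $\alpha|S|$ outside neighbors [22]. After fewer than $\min(\alpha,1)n/4$ nodes crash, such a graph still has a component with more than $n/2$ nodes. Otherwise some union of surviving components would have between $n/4$ and $n/2$ nodes and too few outside neighbors.

Before each frame, let $w$ be the root that the large component would name if nothing failed. Compare this run with the one in which $w$ crashes. At least $n/2-d$ nodes are not adjacent to $w$ and name different roots in the two runs. So one run has at least $(n/2-d)/(2d)$ transmissions. Choose that run, and continue for $\Omega(n)$ frames. The algorithm is deterministic, so the resulting sequence can be fixed in advance.

(c) Let $\ell=n/2$. Take a path that starts with nodes $v_1,\dots,v_\ell$ of reading 0 and continues with $\ell$ nodes of reading 1. Put $a=\lfloor8\varepsilon\ell\rfloor+1\le10\varepsilon\ell$ and $T=\lfloor\ell/a\rfloor\ge1/(20\varepsilon)$.

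Before each of the frames $1,\dots,T$, toss a fair coin to decide whether the last $a$ nodes of the component of $v_1$ are cut off. If $x$ nodes of reading 1 remained, the two possible averages differ by
$$\frac{x}{\ell+x}-\frac{x-a}{\ell+x-a}\ge\frac{a}{4\ell}>2\varepsilon.$$

Fix such a frame and an index $1\le i<\ell$. If $v_{i+1}$ is silent in both runs, the nodes $v_1,\dots,v_i$ cannot tell the runs apart, and $v_1$ errs in at least one. Since its error probability is at most $1/4$, this double silence has probability at most $1/2$. So $v_{i+1}$ transmits in the actual run with probability at least $1/4$.

The expected total is at least $T(\ell-1)/4=\Omega(n/\varepsilon)$, and some fixed sequence costs at least this much. ∎

## VI. PRACTICAL CONSIDERATIONS

Real failures do not respect frame boundaries. Because they are oblivious, the frames can be placed at random so as to avoid them.

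***Corollary 12:*** Suppose that permanent failures occur in at most $F\ge1$ slots, which are arbitrary but fixed in advance. Let $0<\delta<1$ and $\Lambda=\lceil FP/\delta\rceil$. Suppose that the nodes know $\Lambda$ and share an offset $\theta$, uniform in $\{0,\dots,\Lambda-1\}$. Run frame $t$ in the $P$ slots that start at $\theta+t\Lambda$. With probability at least $1-\delta-n^{-c}$, HRG uses at most $n\Gamma$ transmissions, and its trees are correct whenever the last $\Lambda+P$ slots were free of failures.

*Proof:* A given slot lies inside a frame with probability at most $P/\Lambda$. So with probability at least $1-\delta$, no failure falls inside a frame. For each such $\theta$, the frames see an oblivious sequence, and Theorem 2 applies. Any $\Lambda+P$ consecutive slots contain a complete frame. ∎

One may always take $F=n^2$. The recovery time is then still polynomial, but it is much longer than one frame.

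HRG reads silence as the absence of change, so it needs reliable delivery. If the identifiers are $1,\dots,n$, collisions can be avoided by letting nodes transmit in turn. This lengthens a frame by a factor $n$ and adds no transmissions. We have not charged for listening, or for the link layer's detection of failures.

Our bounds concern the total number of transmissions. A leader may carry much more than the average load, and it stores a map of its whole group. The factor $\Gamma$ is large for realistic $n$, so the results are asymptotic and we make no claim of a practical advantage over DRG.

Links that come back are not covered, and no similar bound on pointer changes can hold for them. On a ring with a prescribed sink and one missing link, moving the missing link between two antipodal positions reverses $\Omega(n)$ pointers each time.

## VII. CONCLUSION

Under permanent, oblivious and locally detected failures in a synchronous network, the cost of keeping an aggregation tree need not grow with the number of failures. HRG maintains shallow spanning trees and elected roots with $n^{1+o(1)}$ transmissions over the life of any network. HRG Ave keeps all nodes informed of the average of fixed readings with $n^{1+o(1)}/\varepsilon$ transmissions. Theorem 11 matches both bounds up to the factor $n^{o(1)}$.

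Three questions remain. The first is whether $\Gamma$ can be made polylogarithmic. The second is whether failures during a repair can be handled with almost-linear recovery time. The third is whether a deterministic algorithm can match our bound if nodes need only parent pointers, a case that Theorem 11(b) does not cover.
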